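\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem*}{Theorem}
\newcommand{\why}[1]{&&\text{\footnotesize\normalfont[#1]}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\NS}{\mathrm{NS}}

\title{A Short Proof of the Training-Loss Guarantee for Muon\\
with Finite-Step Newton--Schulz Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and Chakraborty proved that full-batch Muon, with momentum and finitely many Newton--Schulz steps, trains a wide two-layer ReLU network to any prescribed loss. Their argument combines kernel bounds along the trajectory, a lemma aligning the update with the current gradient, and a second-order descent lemma. We give a shorter, self-contained proof. It compares the momentum buffer with a single matrix, formed from the initial activation pattern and the residual \emph{after} the step. This one comparison accounts for stale gradients, changing activations, and the finite step length, and no quadratic term appears. The probabilistic part is one application of Markov's inequality. The hypotheses, learning rate, and iteration budget are those of the original theorem. As by-products, the sufficient width falls from order $n^5/(\lambda_0^4\delta^3)$ to order $n^4/(\lambda_0^4\delta)$, and the guarantee extends to the last iterate. Here $n$ is the sample size, $\lambda_0$ the least eigenvalue of the limiting kernel, and $\delta$ the failure probability.
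\end{abstract}

\section{Introduction}\label{sec:introduction}

What does one need to know about a Muon step to conclude that it reduces the training error? Muon \citep{jordan2024} forms a discounted sum of past gradients and applies a fixed polynomial to the normalized singular values of that sum. On a ReLU network, three things separate the resulting step from a gradient flow. The stored gradients are out of date, the activation pattern changes as the weights move, and the step does not shrink with the error. We show that all three can be handled by one comparison, provided it is made at the end of the step.

The theorem we reprove is due to \citet[Theorem~3.1]{roy2026}, and theirs is the only earlier proof we know. It uses five lemmas. These establish four uniform estimates on a Frobenius ball, bound the rank of the buffer to keep the iterates in that ball, transfer alignment from the buffer to the current gradient, and expand the squared residual to second order. Other analyses of the tuned Newton--Schulz map give average \citep{peng2026} or last-iterate \citep{litan2026} stationarity for smooth objectives, so they do not cover the ReLU loss. For gradient descent on the same network, \citet{du2019} introduced the count of neurons near an activation boundary that we use. \citet{oymak2019} bounded activation changes in terms of the spectral distance from initialization, and \citet{song2019} obtained width $n^4/\lambda_0^4$ up to logarithmic factors. Our treatment of momentum follows \citet{cutkosky2020} and the general-norm version of \citet{kovalev2025}, whose descent estimate also involves the new iterate: an error in the buffer costs at most twice its dual norm. From \citet{roy2026} we keep the two Newton--Schulz bounds, the initial-residual calculation, and the observation that the iteration budget alone confines the trajectory.

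The simplification comes from the choice of reference matrix. Let $e_t$ be the residual after step $t$. By Cauchy--Schwarz,
\[
\|e_t\|_2\bigl(\|e_{t-1}\|_2-\|e_t\|_2\bigr)\ge e_t^\top(e_{t-1}-e_t),
\]
and this inequality has no quadratic error term. Its right side is, up to activation changes, the inner product of the step with a matrix $A$: the gradient formula evaluated with the residual $e_t$ and the initial activation pattern. We compare the buffer directly with $A$ in nuclear norm. From the viewpoint of $e_t$, the newest gradient is one step old, so the estimate that controls momentum also controls the step length. Since $A$ involves only the initial activations, the kernel is needed only at initialization. Table~\ref{tab:comparison} in the appendix sets the two proofs side by side.

\begin{theorem*}[Informal statement]
Train the first layer of a width-$m$ two-layer ReLU network on $n$ unit inputs by full-batch Muon with momentum $\mu\in[0,1)$. Let $\lambda_0>0$ be the least eigenvalue of the limiting kernel, and regard the label and output-weight scales as constants. Given $\varepsilon>0$ and $\delta\in(0,1)$, choose
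\[
m=\Omega\!\left(\frac{n^4}{\lambda_0^4\delta}\right),\qquad
\eta=\Theta\!\left(\frac{(1-\mu)\sqrt{\lambda_0\varepsilon}}{n}\right),\qquad
T=\left\lceil\Theta\!\left(\frac{n^{3/2}}{(1-\mu)\lambda_0\sqrt{\delta\varepsilon}}\right)\right\rceil.
\]
With probability at least $1-\delta$, the loss is at most $\varepsilon$ either at initialization or after $T$ steps with learning rate $\eta$.
\end{theorem*}

Theorem~\ref{thm:main} supplies the constants and contains the theorem of \citet{roy2026} for every value of the parameters. Its proof rests on two lemmas, one on initialization and one on a single step. No result from the papers cited above is assumed.

\section{Setting and the Muon Iteration}\label{sec:model}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle A,O\rangle=\operatorname{tr}(A^\top O)$. We use the standard inequalities
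\begin{equation}
\|A\|_F\le\|A\|_*,\qquad |\langle A,O\rangle|\le\|A\|_*\|O\|_2.
\label{eq:duality}
\end{equation}

\subsection{Network, Loss, and Gradient}

Fix unit vectors $x_1,\ldots,x_n\in\mathbb R^d$ and labels $y\in\mathbb R^n$. For $W=(w_1,\ldots,w_m)\in\mathbb R^{d\times m}$ and $\sigma(z)=\max\{0,z\}$, the residual and the loss are
\[
e(W)_i=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x_i)-y_i,
\qquad L(W)=\frac12\|e(W)\|_2^2.
\]
The output weights $a_r\sim\operatorname{Unif}\{\pm\alpha\}$, where $\alpha>0$, are not trained. They and the columns $w_r(0)\sim\mathcal N(0,I_d)$ of $W_0$ are mutually independent.

Define the \emph{gate matrix} $\Gamma(W)\in\mathbb R^{n\times m}$ and, for $v\in\mathbb R^n$, the matrix $X_v\in\mathbb R^{d\times n}$ by
\[
\Gamma(W)_{ir}=\frac{a_r}{\sqrt m}\ind\{w_r^\top x_i\ge0\},
\qquad X_v=(v_1x_1,\ldots,v_nx_n).
\]
With $\sigma'(z)=\ind\{z\ge0\}$, the gradient of $L$ is the product $G(W)=X_{e(W)}\Gamma(W)$. For any $n\times m$ matrix $\Gamma$ with rows $\gamma_i^\top$, we have $X_v\Gamma=\sum_iv_ix_i\gamma_i^\top$, and the $i$-th term has nuclear norm $|v_i|\|\gamma_i\|_2$. Cauchy--Schwarz gives the first of the bounds
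\begin{equation}
\|X_v\Gamma\|_*\le\|v\|_2\|\Gamma\|_F,
\qquad \|\Gamma(W)\|_F\le\alpha\sqrt n,
\label{eq:product}
\end{equation}
and the second is immediate from the definition.

\subsection{Momentum and Finite Orthogonalization}

Fix polynomials $p_0,\ldots,p_{K-1}$. For $B\ne0$, let $Y_0=B/\|B\|_F$, $Y_{k+1}=p_k(Y_kY_k^\top)Y_k$, and $\NS_K(B)=Y_K$. Put $\NS_K(0)=0$. Full-batch Muon is the recursion
\begin{equation}
B_t=\mu B_{t-1}+G(W_{t-1}),\qquad
O_t=\NS_K(B_t),\qquad
W_t=W_{t-1}-\eta O_t,
\label{eq:muon}
\end{equation}
with $B_0=0$. We abbreviate $e_t=e(W_t)$ and $\Gamma_t=\Gamma(W_t)$.

\subsection{Conditions on the Kernel and the Update}

With $w\sim\mathcal N(0,I_d)$, the limiting kernel is
\[
H^\infty_{ij}=x_i^\top x_j\,\mathbb P(w^\top x_i\ge0,\ w^\top x_j\ge0)
=x_i^\top x_j\,\frac{\pi-\arccos(x_i^\top x_j)}{2\pi}.
\]
Throughout, $\lambda_0:=\lambda_{\min}(H^\infty)$ is assumed positive. It is at most the diagonal entry $1/2$. Let $\phi_k(x)=xp_k(x^2)$ and $\Phi=\phi_{K-1}\circ\cdots\circ\phi_0$. The condition on the update is that of \citet{roy2026}.

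\begin{assumption}[Scalar bounds]\label{ass:ns}
For some $\kappa,M>0$, we have $\kappa x\le\Phi(x)\le M$ on $[0,1]$.
\end{assumption}

In particular $\kappa\le M$. The map $\NS_K$ keeps the singular vectors of $B$ and replaces each singular value $s_j$ by $\Phi(s_j/\|B\|_F)\in[\kappa s_j/\|B\|_F,\,M]$. Since $\sum_js_j^2=\|B\|_F^2$, it follows that
\begin{equation}
\langle B_t,O_t\rangle\ge\kappa\|B_t\|_F,\qquad \|O_t\|_2\le M,
\label{eq:ns}
\end{equation}
and both bounds also hold when $B_t=0$. Muon's five tuned steps satisfy the assumption with $\kappa=2/3$ and $M=5/4$ (Proposition~\ref{prop:tuned}).

\section{The Training Guarantee}\label{sec:result}

For $\delta\in(0,1)$, put $R_0=\sqrt{3(\|y\|_2^2+n\alpha^2/2)/\delta}$.

\begin{theorem}[Training guarantee]\label{thm:main}
In the setting of Section~\ref{sec:model}, let Assumption~\ref{ass:ns} hold, and let $\varepsilon>0$, $\delta\in(0,1)$, and $\mu\in[0,1)$. Suppose that
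\begin{equation}
m\ge7\cdot10^{9}\left(\frac M\kappa\right)^8\frac{n^3}{\lambda_0^4\delta}
\left(n+\frac{\|y\|_2^2}{\alpha^2}\right),
\label{eq:width}
\end{equation}
and set
\begin{equation}
\eta=(1-\mu)\frac{\kappa\sqrt{\lambda_0\varepsilon}}{8M^2n\alpha},
\qquad
T=\left\lceil\frac{128M^2nR_0}{(1-\mu)\kappa^2\lambda_0\sqrt\varepsilon}\right\rceil.
\label{eq:parameters}
\end{equation}
With probability at least $1-\delta$, the iterates \eqref{eq:muon} satisfy either $L(W_0)\le\varepsilon$, or $L(W_t)\le\varepsilon$ for all integers $t\in[T/4,T]$. In both cases,
\[
\min_{0\le t\le T}L(W_t)\le\varepsilon.
\]
\end{theorem}

Theorem~3.1 of \citet{roy2026} is the last assertion, with the same $\eta$ and $T$, under the width condition obtained from \eqref{eq:width} by replacing $7\cdot10^9n^3/\delta$ with the larger number $5\cdot10^{12}n^4/\delta^3$. It is therefore a special case.

\medskip\noindent\textbf{Normalization.}
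We may assume $\alpha=M=1$. First, divide $a_r$ and $y$ by $\alpha$, and $\varepsilon$ by $\alpha^2$. This divides the loss and the buffers by $\alpha^2$, and it leaves the iterates unchanged because $\NS_K$ ignores positive scalar factors. Second, the rest of the proof uses $O_t$ only through \eqref{eq:ns} and $W_t=W_{t-1}-\eta O_t$, so we can replace $(O_t,\eta,\kappa,M)$ by $(O_t/M,M\eta,\kappa/M,1)$. Both substitutions preserve \eqref{eq:width} and \eqref{eq:parameters}. From now on $\kappa\le1$, and
\begin{equation}
\theta:=\kappa\sqrt{\lambda_0}\le1,\qquad
\frac{n\eta}{1-\mu}=\frac{\theta\sqrt\varepsilon}{8},\qquad
T=\left\lceil\frac{16R_0}{\theta\eta}\right\rceil.
\label{eq:normalized}
\end{equation}

\subsection{Gates Near Initialization}

Muon's steps are bounded in spectral norm, so we work in the spectral ball
\[
\mathbb B=\{W:\|W-W_0\|_2\le\rho\},\qquad \rho=17R_0/\theta.
\]

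\begin{lemma}[Initialization]\label{lem:init}
Under \eqref{eq:width}, the following hold together with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $\|e_0\|_2\le R_0$;
\item[(b)] $\kappa\|X_v\Gamma_0\|_F\ge\frac78\theta\|v\|_2$ for all $v\in\mathbb R^n$;
\item[(c)] $\|\Gamma(W)-\Gamma_0\|_F\le\frac18\theta$ for all $W\in\mathbb B$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:init} proves this from second moments. Everything after it is deterministic.

\subsection{Descent Measured at the New Residual}

\begin{lemma}[One step]\label{lem:step}
Suppose that (b) and (c) hold, that $t\ge1$, and that $W_0,\ldots,W_t\in\mathbb B$. Then
\[
\|e_t\|_2\le\max\Bigl\{\sqrt{2\varepsilon},\ \|e_{t-1}\|_2-\frac{\theta\eta}4\Bigr\}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:step}, compares the buffer with $A=X_{e_t}\Gamma_0$. The lemma places no condition on $e_{t-1}$, so it continues to apply after the target has been reached.

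\section{Proof of the Training Guarantee}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:init}, and suppose $L(W_0)>\varepsilon$.

\paragraph{Containment.}
By \eqref{eq:normalized} and (a), $\eta\le\sqrt\varepsilon\le\|e_0\|_2\le R_0/\theta$. Each step has spectral norm at most $\eta$, so for $t\le T$,
\[
\|W_t-W_0\|_2\le T\eta\le\frac{16R_0}{\theta}+\eta\le\rho.
\]

\paragraph{Descent.}
Lemma~\ref{lem:step} thus applies for $t=1,\ldots,T$, and induction from (a) gives
\[
\|e_t\|_2\le\max\Bigl\{\sqrt{2\varepsilon},\ R_0-\frac{t\theta\eta}{4}\Bigr\}.
\]
For $t\ge T/4$ the second entry is nonpositive by \eqref{eq:normalized}, and so $L(W_t)\le\varepsilon$.
\end{proof}

\section{Conclusion}

The training guarantee for Muon follows from a lower bound on the initial kernel, one bound on the gate matrix, and a first-order inequality at the new residual. The smaller width requires no additional argument. Using a spectral ball removes the rank bound and with it a factor $n$. Treating the boundary count by the same variance estimate as the kernel removes a factor $\delta^{-2}$.

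\textbf{Future work.} The width in \eqref{eq:width} is still far above the widths at which \citet{roy2026} observe successful training, and we do not claim that it is sharp. The proof also leaves open whether the factor $1-\mu$ in the learning rate is needed, and what happens after time $T$, when the iterates may leave $\mathbb B$.

\appendix

\section{Comparison with the Earlier Proof}\label{app:comparison}

\begin{table}[ht]
\caption{Ingredients of the two proofs. Lemma numbers in the middle column refer to \citet{roy2026}. Both proofs use \eqref{eq:ns}. The widths treat $M/\kappa$, $\alpha$, and $\|y\|_2^2/n$ as constants.}
\label{tab:comparison}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.15\linewidth}p{0.46\linewidth}p{0.31\linewidth}@{}}
\toprule
Step & \citet{roy2026} & This work\\
\midrule
Initialization & Three events; Markov, Hoeffding, and union bounds (Lemma~B.1) & One Markov inequality\\
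Stability & Flip count, then four uniform bounds: kernel, Jacobian, Jacobian action, remainder (Lemma~B.2) & Flip count only\\
Containment & Frobenius ball; rank of the buffer (Lemma~B.3) & Spectral ball\\
Momentum & Two gradient-variation bounds and alignment with the current gradient (Lemma~3.2) & One nuclear-norm bound, \eqref{eq:buffer}\\
Descent & Second-order expansion, local step-size condition, square-root conversion (Lemma~3.3) & One first-order chain, \eqref{eq:descent}\\
\midrule
Width & $\Omega(n^5/(\lambda_0^4\delta^3))$ & $\Omega(n^4/(\lambda_0^4\delta))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs of the Supporting Results}\label{app:proofs}

\subsection{Initialization and gate stability}\label{app:init}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Put $\beta=\theta^2/200$ and $\tau=\beta/n$. Since $R_0^2\le3(n+\|y\|_2^2)/\delta$ and $3\cdot17^2\cdot200^3<7\cdot10^9$, condition \eqref{eq:width} implies
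\begin{equation}
m\ge n^3\rho^2/\beta^3.
\label{eq:width_short}
\end{equation}

\noindent\textbf{Part 1.}
Let $z_{ir}=w_r(0)^\top x_i\sim\mathcal N(0,1)$, and define
\[
H_{ij}=\frac1m\sum_{r=1}^m x_i^\top x_j\,\ind\{z_{ir}\ge0,\ z_{jr}\ge0\},
\qquad
Q=\frac1m\sum_{r=1}^m\sum_{i=1}^n\ind\{|z_{ir}|\le\tau\}.
\]
Then $\mathbb EH=H^\infty$, and $\mathbb EQ\le n\tau=\beta$ because the Gaussian density is below $1/2$. Each $H_{ij}$, and also $Q/n$, is an average of $m$ independent variables lying in an interval of length $1$, so it has variance at most $1/(4m)$. The signs $a_r$ are independent and centered, and $\mathbb E\sigma(z_{ir})^2=1/2$, so $\mathbb E\|e_0\|_2^2=\|y\|_2^2+n/2=\delta R_0^2/3$. Hence
\[
Z:=\frac{\|e_0\|_2^2}{R_0^2}+\frac{\|H-H^\infty\|_F^2+(Q-\mathbb EQ)^2}{\beta^2}
\quad\text{satisfies}\quad
\mathbb EZ\le\frac\delta3+\frac{n^2}{2m\beta^2}\le\frac\delta3+\frac1{R_0^2}\le\delta,
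\]
using \eqref{eq:width_short}, $\beta\le1$, and $\rho^2\ge R_0^2\ge3/(2\delta)$. By Markov's inequality, $Z\le1$ with probability at least $1-\delta$.

\noindent\textbf{Part 2.}
Suppose $Z\le1$. Then (a) holds, $\|H-H^\infty\|_F\le\beta\le\lambda_0/200$, and $Q\le2\beta$. Claim (b) follows from
\[
\|X_v\Gamma_0\|_F^2=v^\top Hv\ge(\lambda_0-\beta)\|v\|_2^2\ge(7/8)^2\lambda_0\|v\|_2^2.
\]
For (c), let $W\in\mathbb B$ and $h_{ir}=(w_r-w_r(0))^\top x_i$, so that $\sum_rh_{ir}^2=\|(W-W_0)^\top x_i\|_2^2\le\rho^2$. The $(i,r)$ entries of $\Gamma(W)$ and $\Gamma_0$ can differ only if $|z_{ir}|\le|h_{ir}|$, in which case $|z_{ir}|\le\tau$ or $h_{ir}^2>\tau^2$. Therefore, by \eqref{eq:width_short},
\[
\|\Gamma(W)-\Gamma_0\|_F^2
\le\frac1m\sum_{i,r}\Bigl(\ind\{|z_{ir}|\le\tau\}+\frac{h_{ir}^2}{\tau^2}\Bigr)
\le Q+\frac{n^3\rho^2}{m\beta^2}\le3\beta\le\frac{\theta^2}{64}.\qedhere
\]
\end{proof}

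\subsection{The one-step inequality}\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We may assume $\|e_t\|_2>\sqrt{2\varepsilon}$. Put $A=X_{e_t}\Gamma_0$.

\noindent\textbf{Part 1.}
For $1\le k\le t$, let $\bar\Gamma_k=\int_0^1\Gamma(W_k+s\eta O_k)\,ds$ be the average gate matrix on the segment from $W_k$ to $W_{k-1}$. The identity $\sigma(z+h)-\sigma(z)=h\int_0^1\ind\{z+sh\ge0\}\,ds$, valid for all real $z$ and $h$, gives
\begin{equation}
v^\top(e_{k-1}-e_k)=\eta\langle X_v\bar\Gamma_k,O_k\rangle
\qquad\text{for all }v\in\mathbb R^n.
\label{eq:secant}
\end{equation}
By \eqref{eq:duality} and \eqref{eq:product}, the right side is at most $\eta\sqrt n\|v\|_2$, so $\|e_{k-1}-e_k\|_2\le\eta\sqrt n$. Also $\|\bar\Gamma_t-\Gamma_0\|_F\le\theta/8$, by (c) and the convexity of $\mathbb B$.

\noindent\textbf{Part 2.}
For $1\le j\le t$, Part~1, \eqref{eq:product}, and (c) give
\[
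\|G(W_{t-j})-A\|_*
=\bigl\|X_{e_{t-j}-e_t}\Gamma_{t-j}+X_{e_t}(\Gamma_{t-j}-\Gamma_0)\bigr\|_*
\le jn\eta+\frac\theta8\|e_t\|_2.
\]
Let $S=\sum_{j=1}^t\mu^{j-1}$, with $\mu^0=1$. Then $B_t/S$ is the average of the $G(W_{t-j})$ with weights $\mu^{j-1}/S$. Expanding $S^2$ shows that $\sum_{j=1}^tj\mu^{j-1}\le S^2\le S/(1-\mu)$. Hence $\Delta:=B_t/S-A$ satisfies, by \eqref{eq:normalized},
\begin{equation}
\|\Delta\|_*\le\frac{n\eta}{1-\mu}+\frac\theta8\|e_t\|_2
=\frac\theta8\bigl(\sqrt\varepsilon+\|e_t\|_2\bigr)\le\frac\theta4\|e_t\|_2.
\label{eq:buffer}
\end{equation}

\noindent\textbf{Part 3.}
Since $A+\Delta$ is a positive multiple of $B_t$,
\begin{align}
\frac{\|e_t\|_2}{\eta}\bigl(\|e_{t-1}\|_2-\|e_t\|_2\bigr)
&\ge\langle X_{e_t}\bar\Gamma_t,O_t\rangle
\why{Cauchy--Schwarz, \eqref{eq:secant}}\nonumber\\
&\ge\langle A+\Delta,O_t\rangle-\|\Delta\|_*-\tfrac\theta8\|e_t\|_2
\why{\eqref{eq:duality}, \eqref{eq:product}, Part~1}\nonumber\\
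&\ge\kappa\|A\|_F-2\|\Delta\|_*-\tfrac\theta8\|e_t\|_2
\why{\eqref{eq:ns}, $\kappa\|\Delta\|_F\le\|\Delta\|_*$}\nonumber\\
&\ge\bigl(\tfrac78-\tfrac12-\tfrac18\bigr)\theta\|e_t\|_2
\why{(b), \eqref{eq:buffer}}.
\label{eq:descent}
\end{align}
Thus $\|e_{t-1}\|_2-\|e_t\|_2\ge\theta\eta/4$.
\end{proof}

\subsection{Constants for the tuned coefficients}\label{app:tuned}

Theorem~\ref{thm:main} does not depend on this subsection, which checks Assumption~\ref{ass:ns} for the coefficients of \citet{jordan2024}. The result and the invariant-interval argument appear in \citet{peng2026} and \citet{roy2026}. We include them for completeness.

\begin{proposition}\label{prop:tuned}
Let $\phi(x)=3.4445x-4.7750x^3+2.0315x^5$ and $\Phi=\phi^{\circ5}$. Then $\frac23x\le\Phi(x)\le\frac54$ on $[0,1]$.
\end{proposition}

\begin{proof}
The derivative $\phi'$ is a quadratic in $x^2$, with positive zeros $x_-=0.5545\ldots$ and $x_+=1.0501\ldots$. The values $\phi(x_-)=1.202\ldots$, $\phi(x_+)=0.681\ldots$, and $\phi(\frac54)=1.179\ldots$ show that $\frac23\le\phi\le\frac54$ on $[x_-,\frac54]$. On $[0,x_-]$, the function $\phi$ increases and $\phi(x)\ge(3.4445-4.7750x_-^2)x\ge x$. Hence
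\[
\min\{x,\tfrac23\}\le\phi(x)\le\tfrac54\qquad\text{on }[0,\tfrac54].
\]
These bounds are preserved under composition, and $\min\{x,\frac23\}\ge\frac23x$ on $[0,1]$.
\end{proof}

\end{document}
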